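# A Short Proof of Logarithmic Regret for Preference-Directed Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-directed multi-objective bandits model sequential selection when a user's trade-offs are known only through $M$ linear preferences. Ma, Zhang, Sugiyama, and Zhou (2026) introduced this problem and the PrefUCB algorithm. Their main theorem states that an action with preference gap $\Delta_a$ is played $\mathcal O(M\log T/\Delta_a^2+1)$ times in expectation. We give a short proof of this theorem from first principles, for the same algorithm and under the same assumptions. The proof rests on one calculus fact: the square root of the Bernoulli KL divergence grows with slope at least one. This fact replaces the self-normalized concentration used in the original analysis, and reduces the theorem to a single tail bound on the number of pulls. The same tail bound also gives $\mathcal O((\log T+M\log\log T)/\Delta_a^2)$, which removes $M$ from the leading term.

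## 1 Introduction

Choosing among machine learning models often means weighing several capabilities whose relative importance is only partly known. When evaluations are costly and noisy, this choice becomes a *multi-objective bandit* problem (Drugan and Nowé, 2013). Ma et al. (2026) encode the partial preferences by a polyhedral cone and call the resulting model the *preference-directed multi-objective bandit* (PDMOB). Their algorithm, PrefUCB, computes a KL-UCB index along each preference direction and plays an action whose smallest index is largest.

Their regret analysis decomposes the regret round by round and uses five auxiliary lemmas. The main difficulty lies in a *coverage lemma*, which controls how often an index computed from a random number of samples falls below its mean. That lemma is imported from the self-normalized theory of Garivier and Cappé (2011), which uses exponential supermartingales and peeling.

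In this paper, we show that neither the coverage lemma nor the round-by-round decomposition is needed. Enlarging the radius of a KL confidence set by $\varepsilon$ raises its upper endpoint by at most $\varepsilon$, and it makes the fixed-sample error probabilities summable. We apply this at one round only, the round in which a dominated action receives its $(m+1)$-th pull. Our contributions are the following:

- We prove the main theorem of Ma et al. (2026) with explicit constants. The proof invokes no external concentration result: its only probabilistic inequalities are Markov's inequality and the union bound.
- By keeping a different term in the last estimate, we show that $M$ need only multiply $\log\log T$. This answers, for the leading term, their question of whether the linear dependence on $M$ can be reduced.

## 2 Problem Formulation

This section recalls the setting of Ma et al. (2026) and then locates the difficulty in the analysis.

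### 2.1 Preference Direction and Pareto $C$-Optimality

There are $K$ actions, and action $a\in[K]$ has mean reward $\boldsymbol r(a)\in[0,1]^d$. Preferences are given by a matrix $\mathbf W\in\mathbb R^{M\times d}$ with nonzero rows $\mathbf w_1^\top,\dots,\mathbf w_M^\top$.

**Definition 1 (Pareto $C$-Optimality).** Let $C=\{\mathbf x:\mathbf W\mathbf x\ge\mathbf 0\}$. Action $b$ *$C$-dominates* $a$ if $\boldsymbol r(b)-\boldsymbol r(a)\in C$. The set $P_C^*$ consists of the actions that no other action $C$-dominates. For $a\notin P_C^*$, let $\mathcal D(a)$ be the set of its dominators in $P_C^*$.

**Definition 2 (Normalized Projections).** For $k\in[M]$, put

$$
S_k(\boldsymbol r)=\frac{\mathbf w_k^\top\boldsymbol r-\sum_i\min(0,w_{k,i})}{\|\mathbf w_k\|_1},
\qquad
\mu_{a,k}=S_k(\boldsymbol r(a)).
$$

Each $S_k$ is affine and maps $[0,1]^d$ into $[0,1]$.

**Assumption 1 (Strict Separability).** For each $a\notin P_C^*$, some $b\in\mathcal D(a)$ has $\mu_{b,k}>\mu_{a,k}$ for all $k$.

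**Definition 3 (Preference Gaps).** For $a\notin P_C^*$,

$$
\Delta_a=\max_{b\in\mathcal D(a)}\ \min_{k\in[M]}\,(\mu_{b,k}-\mu_{a,k})\in(0,1].
$$

### 2.2 Preference-Directed Multi-Objective Bandits

Successive pulls of action $a$ return i.i.d. vectors $\boldsymbol y_{a,1},\boldsymbol y_{a,2},\ldots\in[0,1]^d$ with mean $\boldsymbol r(a)$. The coordinates of a vector may be arbitrarily dependent. We write

$$
X_{a,k,n}=\frac1n\sum_{s=1}^n S_k(\boldsymbol y_{a,s}),
$$

which is an average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu_{a,k}$. If $N_a(T)$ counts the pulls of $a$ in $T$ rounds, the indicator and gap-weighted regrets are

$$
\mathcal R_T^{01}=\sum_{a\notin P_C^*}N_a(T),
\qquad
\mathcal R_T^{\mathrm{gap}}=\sum_{a\notin P_C^*}\Delta_aN_a(T).
$$

### 2.3 Core Challenge

PrefUCB explores at level exactly $\log t$. For a fixed sample size, an index falls below its mean with probability at most $1/t$. The actual sample size is random, however, and a union bound over its $t$ possible values gives nothing.

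Theorem 10 of Garivier and Cappé (2011) handles random sample sizes. At level $\delta$, it bounds the failure probability by $e\lceil\delta\log t\rceil e^{-\delta}$. With $\delta=\log t$, these bounds sum to order $\log^3T$. The $\mathcal O(\log T)$ coverage estimate stated in Lemma 4 of Ma et al. (2026) therefore does not follow by summing that inequality. We neither use nor prove that estimate.

## 3 Algorithm and Theory

We first restate the algorithm and then give its guarantees.

### 3.1 Preference-Directed Upper Confidence Bound

For $x,q\in[0,1]$, let

$$
\mathrm{KL}(x,q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q},
\qquad
\rho(x,q)=\sqrt{\mathrm{KL}(x,q)},
$$

with the usual conventions at $0$ and $1$. PrefUCB begins by pulling every action once. At a later round $t$, an action $a$ with $n$ previous pulls has the indices

$$
U_{a,k}(t)=\sup\Big\{q\in[X_{a,k,n},1]:\ \rho(X_{a,k,n},q)\le\sqrt{\tfrac{\log t}{n}}\Big\},
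\qquad
U_a(t)=\min_{k\in[M]}U_{a,k}(t).
\tag{1}
$$

The algorithm plays an action maximizing $U_a(t)$, with arbitrary tie-breaking. The constraint in (1) is the original constraint $n\,\mathrm{KL}\le\log t$ after taking square roots.

### 3.2 Theoretical Results

The following is Theorem 1 of Ma et al. (2026), with explicit constants.

**Theorem 1.** *Under Assumption 1, for every $T\ge1$, PrefUCB satisfies*

$$
\mathbb E[\mathcal R_T^{01}]\le\sum_{a\notin P_C^*}\left(\frac{9(M+1)\log T}{\Delta_a^2}+2\right).
$$

*Moreover, each summand bounds the corresponding $\mathbb E[N_a(T)]$.*

**Proof sketch.** Suppose that $a$ is pulled an $(m+1)$-th time, with $m\ge 9\log T/\Delta_a^2$. Then either its weakest direction is overestimated, or some index of its dominator lies at least $\varepsilon=\Delta_a/3$ below its mean. For a fixed direction and sample size $n$, the latter has probability at most $\exp(-(\sqrt{\log m}+\varepsilon\sqrt n)^2)$. Summing over directions, $n$, and $m$ gives the result. Appendix A contains the complete proof.

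**Corollary 1.** *Under Assumption 1, for every $T\ge1$,*

$$
\mathbb E[\mathcal R_T^{\mathrm{gap}}]\le\sum_{a\notin P_C^*}\left(\frac{9(M+1)\log T}{\Delta_a}+2\Delta_a\right).
$$

The proof of Theorem 1 discards the cross term of the square in the exponent. Keeping that term gives a sharper bound.

**Theorem 2.** *Under Assumption 1, for every $T\ge3$ and $a\notin P_C^*$,*

$$
\mathbb E[N_a(T)]\le\frac{9\log T}{\Delta_a^2}+\frac{9M\log\log T}{2\Delta_a^2}+2.
$$

**Remark 1.** Under both regret criteria, the resulting coefficient of $\log T$ has no factor of $M$. This holds for every cone, whether or not its directions are correlated.

## 4 Related Works

**Analyses of KL-UCB.** The closest argument is the single-objective analysis of Lattimore and Szepesvári (2020, Chapters 8 and 10). We borrow from it the idea of comparing the better arm's index with its mean minus $\varepsilon$ and then summing over sample sizes. Their KL analysis uses the larger exploration level $\log(1+t\log^2t)$ and the inequality $\mathrm{KL}(x,q)\ge\mathrm{KL}(x,p)+2(q-p)^2$ for $x\le p\le q$. It controls two auxiliary random variables in separate lemmas and then combines them. That route could also be adapted to PrefUCB. Ours needs only one tail bound, and its square-root inequality lets the sub-Gaussian computation of their Chapter 8 apply directly to the KL index, including the cross term behind Theorem 2.

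Honda (2019) also avoids peeling and allows the level $\log t$. His remainder term is of order $\varepsilon^{-4}$, so it does not give the uniform $\Delta_a^{-2}$ dependence required here. Bounding the tail of a pull count through the indices of two arms is likewise a known device (Audibert et al., 2009; Fan and Glynn, 2021). Our Lemma 2 is the classical bound of Hoeffding (1963), reproved for completeness. Lemma 1 is an elementary consequence of the standard comparison between KL and $\chi^2$ (Bubeck and Cesa-Bianchi, 2012, Eq. (2.8)).

**Multi-objective bandits with preferences.** The model, the algorithm, and the orders in Theorem 1 and Corollary 1 are due to Ma et al. (2026). We know of no other analysis of PrefUCB. Leading terms free of the number of objectives are known for other algorithms, whose confidence levels are tuned to the horizon. Examples are Ghosh et al. (2020) for maximin bandits and Guan and Xu (2026) for Pareto regret. Theorem 2 shows that PrefUCB has this property without modification.

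## 5 Conclusion

The regret guarantee of PrefUCB follows from a slope bound for $\sqrt{\mathrm{KL}}$, a fixed-sample Chernoff bound, and a union bound applied at one round. The same argument confines the number of directions to a $\log\log T$ term. We have not determined the best dependence of that lower-order term on the cone.

## References

J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19):1876–1902, 2009.

S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1):1–122, 2012.

M. M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: A study. In *IJCNN*, 2013.

L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

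A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *COLT*, pages 359–376, 2011.

D. Ghosh, A. Verma, and M. K. Hanawal. Learning and fairness in energy harvesting: A maximin multi-armed bandits approach. arXiv:2003.06213, 2020.

C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

J. Honda. A note on KL-UCB+ policy for the stochastic bandit. arXiv:1903.07839, 2019.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

L. Ma, Z.-Y. Zhang, M. Sugiyama, and Z.-H. Zhou. Selective ensemble based on preference-directed multi-objective bandits. arXiv:2606.21929, 2026.

## Appendix A. Proof of Theorems 1 and 2 and Corollary 1

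### A.1 Auxiliary Lemmas

**Lemma 1 (Slope Bound).** *If $0\le x\le p\le q\le1$, then $\rho(x,q)\ge\rho(x,p)+(q-p)$. In particular, $\rho(x,q)\ge q-x$.*

*Proof.* If $q=1$, then either $x=1$ or $\rho(x,q)=\infty$, so assume $q<1$. For $x<u<1$, the inequality $\log z\le z-1$ gives $\mathrm{KL}(x,u)\le\frac{(u-x)^2}{u(1-u)}$. Hence

$$
\frac{\partial\rho(x,u)}{\partial u}=\frac{u-x}{2u(1-u)\,\rho(x,u)}\ge\frac1{2\sqrt{u(1-u)}}\ge1 .
$$

Since $\rho(x,\cdot)$ is continuous on $[x,1)$, the mean value theorem gives the claim. ∎

**Lemma 2 (Chernoff–Hoeffding Bound).** *Let $X$ be the average of i.i.d. variables $Z_1,\dots,Z_n\in[0,1]$ with mean $\mu$. For every $r>0$,*

$$
\Pr[X\le\mu,\ \rho(X,\mu)\ge r]\le e^{-nr^2}
\qquad\text{and}\qquad
\Pr[X\ge\mu+r]\le e^{-nr^2}.
$$

*Proof.* We may assume $0<\mu<1$, since otherwise $X=\mu$ almost surely. Let $x$ be the largest point of $[0,\mu]$ with $\rho(x,\mu)\ge r$. If there is none, the first event is empty. With $0^0=1$, define

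$$
L(z)=\Big(\frac x\mu\Big)^{z}\Big(\frac{1-x}{1-\mu}\Big)^{1-z},\qquad z\in[0,1].
$$

The weighted AM–GM inequality gives $L(z)\le z\frac x\mu+(1-z)\frac{1-x}{1-\mu}$, so $\mathbb E[L(Z_i)]\le1$. Now $L$ is nonincreasing and $L(X)^n=\prod_iL(Z_i)$. By Markov's inequality,

$$
\Pr[X\le x]\le L(x)^{-n}=e^{-n\,\mathrm{KL}(x,\mu)}\le e^{-nr^2}.
$$

This proves the first bound. For the second, apply the first to the variables $1-Z_i$, noting that $X\ge\mu+r$ implies $\rho(1-X,1-\mu)\ge r$ by Lemma 1. ∎

### A.2 Main Proof

*Proof of Theorem 1.* The case $T=1$ is trivial, so let $T\ge2$. Fix $a\notin P_C^*$, a dominator $b$ attaining $\Delta_a$, and a direction $j$ minimizing $\mu_{a,j}$. Put

$$
\varepsilon=\Delta_a/3,\qquad \theta=\mu_{a,j}+2\varepsilon,\qquad m_0=\lceil\varepsilon^{-2}\log T\rceil\ge7 .
$$

Then $\theta+\varepsilon\le\mu_{a,k}+\Delta_a\le\mu_{b,k}$ for every $k$.

**Step 1: A tail bound.** Fix an integer $m\ge m_0$. By Lemma 2, the inequality $X_{a,j,m}<\mu_{a,j}+\varepsilon$ fails with probability at most $e^{-m\varepsilon^2}\le1/T$. Suppose that it holds and that $N_a(T)>m$. Let $t\in(m,T]$ be the round of the $(m+1)$-th pull of $a$. The selection rule and Lemma 1 give

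$$
U_b(t)\le U_a(t)\le U_{a,j}(t)\le X_{a,j,m}+\sqrt{\tfrac{\log t}{m}}<\theta .
$$

Thus $U_{b,k}(t)<\theta$ for some $k$. By (1), there is an $n\ge1$ such that $X_{b,k,n}<\theta$ and $\rho(X_{b,k,n},\theta)>\sqrt{(\log t)/n}$. Since $t>m$ and $\mu_{b,k}\ge\theta+\varepsilon$, Lemma 1 yields

$$
X_{b,k,n}\le\mu_{b,k}
\qquad\text{and}\qquad
\rho(X_{b,k,n},\mu_{b,k})\ge\sqrt{\tfrac{\log m}{n}}+\varepsilon .
$$

For fixed $k$ and $n$, this event involves only the first $n$ samples of $b$ and does not refer to $t$. Lemma 2 and a union bound over $(k,n)$ therefore give

$$
\Pr[N_a(T)>m]\le\frac1T+M\sum_{n\ge1}e^{-(\sqrt{\log m}+\varepsilon\sqrt n)^2}.
\tag{2}
$$

**Step 2: Summing the tail.** The series in (2) is at most $\frac1m\sum_{n\ge1}e^{-n\varepsilon^2}\le\frac1{m\varepsilon^2}$. Consequently,

$$
\mathbb E[N_a(T)]=\sum_{m=0}^{T-1}\Pr[N_a(T)>m]
\le m_0+1+\frac M{\varepsilon^2}\sum_{m=2}^{T}\frac1m
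\le\frac{9(M+1)\log T}{\Delta_a^2}+2 .
$$

Summing over $a\notin P_C^*$ completes the proof. ∎

*Proof of Corollary 1.* Multiply the last bound by $\Delta_a$ before summing over $a$. ∎

*Proof of Theorem 2.* Keeping the cross term in the exponent, the series in (2) is at most

$$
\frac1m\int_0^\infty e^{-2\varepsilon\sqrt{s\log m}}\,ds=\frac1{2\varepsilon^2\,m\log m}.
$$

Since $m_0\ge7$ and $T\ge3$, we have $\sum_{m=m_0}^{T-1}\frac1{m\log m}\le\int_e^T\frac{ds}{s\log s}=\log\log T$. Summing the tail as in Step 2 gives

$$
\mathbb E[N_a(T)]\le m_0+1+\frac{M\log\log T}{2\varepsilon^2}
\le\frac{9\log T}{\Delta_a^2}+\frac{9M\log\log T}{2\Delta_a^2}+2 .
$$

∎
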